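# The critical horizon of the Proof of Stake mean field model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang recently proposed a mean field model of Proof of Stake (PoS) miners who trade on a centralized exchange. He proved that its fixed-point equation is well posed for short time, and asked for the maximal horizon. We answer this question for solutions with nonnegative expected price, uniformly over the initial price and over all transaction costs whose inverse marginal cost has a given Lipschitz constant. A solution exists on every horizon $T$. If the token supply is smooth and the staking yield without trading stays above the discount rate, then uniqueness holds throughout this class if and only if $T\le T_*$, where $T_*$ is given by an explicit integral. Past $T_*$, a low initial price and a cost arbitrarily close to quadratic produce a continuum of equilibria. Among power costs, only the quadratic one gives uniqueness for all data. For Tang's baseline parameters, $1.2<T_*<1.25$. His three baseline experiments, run at $T=2$, each have a second solution in which the miners sell and stake concentrates. Its expected price ends at zero or, for the quadratic cost, slightly below zero.

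*Key words*: Critical horizon, market impact, mean field games, multiple equilibria, Proof of Stake, transaction costs.

## 1. Introduction

In a PoS blockchain, new tokens are paid to miners in proportion to their stakes. Without trading, this rule preserves the miners' shares on average [12], so a systematic change in concentration has to come from elsewhere. Building on [13, 15], Tang [14] studied the effect of a centralized exchange. In his model each miner pays a convex transaction cost $L$, and aggregate orders move the price linearly. He reduced the equilibrium problem to a fixed-point equation for the trading rate, and showed that net purchases decentralize the stake while net sales concentrate it.

This prediction depends on the equilibrium being unique. By [14, Theorem 3.1], it is unique in a ball of strategies if $(L')^{-1}$ is Lipschitz and the horizon is small. The maximal horizon is left as a question in [14, Section 5]. That section also announces, without proof, a finite horizon of well-posedness for a penalized approximation with quadratic cost.

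The purpose of this paper is to find how far the short-time theorem extends. The obstruction is a feedback loop: miners who expect a higher terminal price buy more, and their purchases raise that price. We compute the horizon $T_*$ at which the gain of this loop can first reach one. Call a solution of the fixed-point equation an *equilibrium* if its expected price is nonnegative, and fix the Lipschitz constant of $(L')^{-1}$. We prove that:

- an equilibrium exists on every horizon;
- if the supply is smooth and the no-trade yield exceeds the discount rate on $[0,T]$, the equilibrium is unique for all initial prices and costs when $T\le T_*$, while for $T>T_*$ some price and cost give a continuum of equilibria;
- in the same setting, a smoothed bid–ask spread gives three equilibria past $T_*$ at low initial prices, and for some other supplies it gives equilibria that move concentration in opposite directions.

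We also show that $L(x)=\rho|x|^\gamma$ gives uniqueness for all data only if $\gamma=2$. This excludes the exponents $4$ and $8$ used in [14], and the empirical exponent $1.6$ of [2].

The closest general result that we know is due to Bardi and Fischer [3]. They prove short-time uniqueness for Hamiltonians with Lipschitz gradient, and give examples with two solutions for all horizons or for long horizons. See [5, 6] for other multiplicity results, and [4, 8] for mean field games of trading without staking. Perepelitsa [11] obtains a unique steady state in a PoS economy with myopic price expectations. None of these works gives an exact horizon for the present model. Our tools are classical: shooting, comparison for cooperative systems, and the idea from Abel's tautochrone problem of prescribing a travel time through a Volterra equation.

**Organization of the paper**: Section 2 recalls the model and defines $T_*$. The main theorem is proved in Section 3. Section 4 treats specific costs and the experiments of [14]. We conclude in Section 5.

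**Notations**:

- $\|f\|_\infty$ is the sup-norm of $f$, and $s^+:=\max(s,0)$.
- $L^*(s):=\sup_x\{sx-L(x)\}$ is the convex conjugate of $L$.
- $C$ is a constant that may change from line to line.

## 2. Problem formulation

### 2.1. The PoS model

We follow [14]. There are $K\ge2$ miners with discount rate $\beta>0$. The price impact is $\eta>0$, and the initial price is $P_0>0$. The supply $N\in\mathcal C^2([0,\infty))$ is nondecreasing, and $Z(0)\in(0,N(0))$ tokens are initially unstaked. Put
$$\delta_0:=N(0)-Z(0),\qquad S_0(t):=N(t)-Z(0),\qquad a_0(t):=\frac{N'(t)}{S_0(t)},\qquad \Delta N:=N(T)-N(0).$$
Thus $S_0$ and $a_0$ are the total stake and the staking yield without trading. The initial stakes have a density $m_0$ with mean $\delta_0/K$ and support in $[x_-,x_+]\subset(0,\delta_0)$.

A *cost* is an even, strictly convex, superlinear function $L\in\mathcal C^1(\mathbb R)$ with $L(0)=0$. We write $\phi:=(L')^{-1}$. The costs covered by [14, Theorem 3.1] form the classes
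$$\mathcal L_\ell:=\{\text{costs }L\in\mathcal C^2(\mathbb R):\ \phi\text{ is }\ell\text{-Lipschitz}\},\qquad \ell>0,$$
and we set $\kappa:=\eta K\ell$.

If the miners trade at rate $\nu$, then their net purchases, the total stake, the yield and the expected price are
$$y(t):=K\int_0^t\nu(s)\,ds,\qquad S:=S_0+y,\qquad a:=\frac{N'}{S},\qquad p:=P_0+\eta y.$$
The number of unstaked tokens is $Z:=Z(0)-y$.

A single miner chooses a deterministic integrable rate $\mu$, with $\mu=0$ where $N'=0$. Her stake follows $X'=\mu+aX$, $X(0)=x$. She stops at the first time $\tau$ at which $X\in\{0,N\}$, or at $\tau=T$, and receives
$$J(\mu):=-\int_0^\tau e^{-\beta t}\Big(p\mu+N'L\big(\mu/N'\big)\Big)dt+e^{-\beta\tau}p(\tau)X(\tau).\tag{2.1}$$

### 2.2. Equilibria

Without the stopping, the value function is affine in $x$. This leads to the fixed-point equation [14, (3.7)].

> **Mean field problem $(\star)$.** Find $\nu\in\mathcal C([0,T])$ such that $S>0$ on $[0,T]$ and
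> $$\nu(t)=N'(t)\,\phi\Big(p(T)\,e^{\int_t^T(a(s)-\beta)ds}-p(t)\Big),\qquad 0\le t\le T.$$

A solution of $(\star)$ is an *equilibrium* if $p\ge0$ on $[0,T]$. A solution is *interior* if $Z>0$ and, for each $x\in[x_-,x_+]$, the rate $\mu=\nu$ keeps $X$ in $(0,N)$ and maximizes (2.1). An interior solution is therefore a Nash equilibrium of the original problem, boundary conditions included.

Concentration is measured by the normalized Herfindahl–Hirschman index $\mathcal H:=\mathbb EX^2/(\mathbb EX)^2$. Under a common trading rate, $\mathbb EX=S/K$ and the variance of $X$ grows by the factor $e^{2\int a}$. Hence, as in [14, Corollary 4.1],
$$\mathcal H(T)-1=(\mathcal H(0)-1)e^{-2D},\qquad D:=\int_0^T\frac{K\nu}{S}\,dt=\log\frac{S(T)}{S_0(T)}+\int_0^T(a_0-a)\,dt.\tag{2.2}$$
Trading decentralizes the stake if $D>0$, and concentrates it if $D<0$.

### 2.3. The critical horizon

Let $Q(t):=e^{\beta t}\delta_0/S_0(t)$, so that $Q'=(\beta-a_0)Q$. For $\lambda\ge0$, define
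$$I_\lambda(T):=\int_0^T(a_0(t)-\beta)\,Q(t)\,e^{\eta K\lambda(N(t)-N(0))}dt,\qquad T_*:=\inf\{T>0:\ I_\ell(T)\ge1\},\tag{2.3}$$
with $\inf\emptyset=\infty$. Note that $I_0(T)=1-Q(T)<1$. We will use
$$U_\lambda(t):=e^{-\eta K\lambda(N(t)-N(0))}\big(1-I_\lambda(t)\big),\qquad w_\lambda:=1-U_\lambda/Q.$$
These satisfy $U_\lambda(0)=1$, $w_\lambda(0)=0$, and
$$U_\lambda'=-(a_0-\beta)Q-\eta K\lambda N'U_\lambda,\qquad w_\lambda'=\eta K\lambda N'(1-w_\lambda)+(a_0-\beta)w_\lambda.\tag{2.4}$$
The quantities $w_\lambda-1$ and $I_\lambda-1$ have the same sign.

## 3. Well-posedness up to the critical horizon

Here is our main result.

**Theorem 3.1.** *Fix $\ell>0$, and let $T_*$ be given by (2.3).*

1. *For all $T>0$, $P_0>0$ and $L\in\mathcal L_\ell$, there is an equilibrium.*
2. *If $T\le T_*$ and $a_0\ge\beta$ on $[0,T]$, the equilibrium is unique for all $P_0>0$ and $L\in\mathcal L_\ell$. If $T<T_*$ and $a_0$ is unrestricted, it is unique for all $L\in\mathcal L_\ell$ once $P_0$ is below a threshold independent of $L$.*
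3. *Let $T>T_*$, $N\in\mathcal C^\infty$, and $a_0>\beta$ on $[0,T]$. Then there is $\lambda\in(0,\ell)$ with the following property. For all $n>1$ and $\delta>0$, there are $P_0\in(0,\delta)$, $\pi>0$ and $L\in\mathcal L_\ell$ with $\|L''-1/\lambda\|_\infty<\delta$, such that every number in $[\pi,n\pi]$ is the terminal price of an interior equilibrium with $0\le\nu<\delta$.*

The equilibria in (3) have arbitrarily small norm, so restricting $\nu$ to a fixed ball, as in [14], does not remove them.

The theorem also measures how much the contraction argument loses. Suppose that $a_0(0)>\beta$, and let $\kappa\to\infty$. For $t=O(\kappa^{-1}\log\kappa)$, the exponent in (2.3) is $\kappa N'(0)t+o(1)$. Hence
$$T_*=\frac1{\kappa N'(0)}\left(\log\frac{\kappa N'(0)}{a_0(0)-\beta}+o(1)\right).$$
The proof in [14] covers horizons of order $1/\eta$. Uniformly over costs and low initial prices, this can be improved by a factor of order $\log\eta$, and no more.

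The condition $a_0\ge\beta$ in (2) is automatic for the polynomial supplies of [14] whenever $T_*<\infty$. Indeed, $a_0$ is then decreasing, and $I_\ell'(T_*)\ge0$ forces $a_0(T_*)\ge\beta$.

### 3.1. Shooting

Set $q(t):=p(T)e^{\int_t^T(a-\beta)}$, which is the value of a staked token, and $u:=q-p$. This suggests the initial value problem
$$p'=\eta KN'\phi(q-p),\qquad q'=(\beta-a)q,\qquad p(0)=P_0,\quad q(0)=\theta,\tag{3.1}$$
where $a=N'/S$ and $S=S_0+(p-P_0)/\eta$. We allow $P_0=0$ in (3.1). When the solution exists on $[0,T]$ with $S>0$, put
$$\Psi(\theta,P_0):=u(T).$$
The solutions of $(\star)$ correspond one-to-one to the zeros of $\Psi(\cdot,P_0)$, through $\nu=N'\phi(u)$.

**Lemma 3.2.** *Let $L$ be any cost, and $P_0\ge0$.*

1. *Problem (3.1) has a unique solution, which continues until $S$ reaches zero and depends continuously on $(\theta,P_0,\phi)$. If $\theta\ge0$, then $0\le p,q\le\max(P_0,\theta)e^{\beta T}$. If also $P_0<\eta\delta_0$, the solution exists on $[0,T]$.*
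2. *If $0<\theta_1<\theta_2$, the corresponding solutions satisfy $p_2\ge p_1$ and $a_2\le a_1$, and $q_2/q_1$ is nondecreasing.*
3. *If $\phi$ has at most linear growth, then $\Psi(\theta,P_0)$ is defined and positive for all large $\theta$.*

*Proof.* (1) Local existence follows from Peano's theorem. Take two solutions with the same data. Since $\phi$ is increasing, $|p_2-p_1|$ cannot increase while it exceeds $|q_2-q_1|$. So $|p_2-p_1|(t)\le\max_{s\le t}|q_2-q_1|(s)$, and Grönwall's inequality for the $q$-equation gives uniqueness. Uniqueness implies continuous dependence under locally uniform convergence of the vector field [9, Theorem II.3.2].

The function $q$ keeps its sign and satisfies $|q|\le|\theta|e^{\beta t}$, while $p$ always moves toward $q$. This gives the bounds and the continuation criterion. Finally, $p\ge0$ implies $S\ge S_0-P_0/\eta$.

(2) As long as $q_2>q_1$, we have $(p_2-p_1)'\ge0$ wherever $p_2<p_1$. Hence $p_2\ge p_1$ and $(\log(q_2/q_1))'=a_1-a_2\ge0$. So the inequality $q_2>q_1$ never fails.

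(3) As long as $u\ge0$, we have $y\ge0$, $S\ge\delta_0$ and $p/S\le\max(P_0/\delta_0,\eta)$. Therefore
$$u'\ge-N'\frac{p+u}{S}-\eta KN'\phi(u)\ge-C(1+u),$$
with $C$ independent of $\theta$. It follows that $1+u\ge(1+\theta-P_0)e^{-CT}>1$ for large $\theta$. ∎

By (1), the equilibria are exactly the zeros with $\theta\ge0$. If $L\in\mathcal L_\ell$ and $\theta\ge0$, then $p'\ge-\kappa N'p$, so
$$p(T)\ge P_0e^{-\kappa\Delta N}.\tag{3.2}$$
For such costs, every equilibrium has $\theta>0$.

### 3.2. Comparison estimates

We first rule out net sales when the yield is high.

**Lemma 3.3.** *Assume either that $a_0\ge\beta$ on $[0,T]$ and $L\in\mathcal L_\ell$, or that $a_0>\beta$ on $[0,T]$ and $L$ is any cost. If $\theta>0$, the solution of (3.1) exists on $[0,T]$, and $y$ takes a negative value, then $\Psi(\theta,P_0)<0$.*

*Proof.* There is $t_1$ with $y(t_1)<0$ and $y'(t_1)<0$, so $u(t_1)<0$. As long as $u\le0$ after $t_1$, we have $y<0$ and hence $a\ge a_0$. In the first case, $q'\le0$ and $u'\le-\kappa N'u$, so $u$ stays negative. In the second case, a first zero of $u$ after $t_1$ would satisfy $u'=(\beta-a)q<0$, which is impossible. ∎

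The next proposition bounds the gain of the feedback loop.

**Proposition 3.4.** *Let $L\in\mathcal L_\ell$, let $\bar a$ be continuous, and let $\bar w$ solve*
$$\bar w'=\kappa N'(1-\bar w)^++(\bar a-\beta)\bar w,\qquad \bar w(0)=0.$$
*If $\bar w(T)\le1$, then at most one equilibrium satisfies $a\le\bar a$ on $[0,T]$.*

*Proof.* Suppose that $0<\theta_1<\theta_2$ give two such equilibria. By Lemma 3.2(2),
$$W:=\frac{p_2-p_1}{q_2-q_1}$$
is well defined and nonnegative. Also $W(0)=0$ and $W(T)=1$. Differentiating gives
$$W'=\eta KN'\,\frac{\phi(u_2)-\phi(u_1)}{q_2-q_1}+(a_2-\beta)W-E,\qquad E:=\frac{(a_1-a_2)q_1W}{q_2-q_1}\ge0.\tag{3.3}$$
Since $u_2-u_1=(q_2-q_1)(1-W)$, the first term is at most $\kappa N'(1-W)^+$. Hence $(\bar w-W)'\ge c\,(\bar w-W)+E$ for some bounded measurable function $c$.

The difference $p_2-p_1$ starts at zero and ends positive. So there is an interval on which it and its derivative are both positive. On that interval $N'>0$ and $a_1>a_2$, so $E>0$. It follows that $\bar w(T)>W(T)=1$, a contradiction. ∎

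### 3.3. The boundary conditions

The following criterion shows that our examples solve the stopped problem (2.1).

**Lemma 3.5.** *For a solution of $(\star)$, let $A(t):=\int_0^ta$, $\bar u:=\|u\|_\infty$ and $d:=\min_{[0,T]}(e^{-A}N)-x_+$. The solution is interior if, for some $r>0$,*
$$\int_0^T|\nu|<\min\Big\{x_-,\,d,\,\frac{Z(0)}K\Big\}\qquad\text{and}\qquad \Delta N\,L^*(\bar u+r)+\bar uN(T)\le re^{-\beta T}d.\tag{3.4}$$
*Consequently, for each continuous increasing $\bar\phi$ with $\bar\phi(0)=0$, there is $\theta_\circ>0$, independent of $\eta$, such that every equilibrium with $\theta,P_0\le\theta_\circ$ and $\phi\le\bar\phi$ on $\mathbb R_+$ is interior.*

*Proof.* We have $e^{-A(t)}X(t)=x+\int_0^te^{-A}\mu$. So the first inequality gives $Z>0$, and $0<X<N$ for $\mu=\nu$.

For any $\mu$, write $\xi:=\mu/N'$. Since $(e^{-\beta t}qX)'=e^{-\beta t}q\mu$,
$$J(\mu)=\theta x+\int_0^\tau e^{-\beta t}N'\big(u\xi-L(\xi)\big)dt-e^{-\beta\tau}u(\tau)X(\tau).$$
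In particular, $J(\nu)=\theta x+\int_0^Te^{-\beta t}N'L^*(u)\,dt\ge\theta x$. If $\tau=T$ or $X(\tau)=0$, the last term vanishes, and $J(\mu)\le J(\nu)$.

If $X(\tau)=N(\tau)$, then $\int_0^\tau|\mu|\ge d$. Using $u\xi-L(\xi)\le L^*(\bar u+r)-r|\xi|$, we get
$$J(\mu)\le\theta x+\Delta N\,L^*(\bar u+r)-re^{-\beta T}d+\bar uN(T)\le\theta x\le J(\nu).$$

For the last assertion, note that $\bar u\le\theta_\circ e^{\beta T}$ and $\int|\nu|\le\Delta N\,\bar\phi(\bar u)$. As $\theta_\circ\to0$, we therefore have $e^{-A}N\to\delta_0N/S_0\ge\delta_0$ uniformly. Also $L^*(s)\le s\bar\phi(s)$ for $s\ge0$. Fix $r$ with $\Delta N\,\bar\phi(r)<e^{-\beta T}(\delta_0-x_+)$. Then (3.4) holds for small $\theta_\circ$. ∎

### 3.4. Proof of Theorem 3.1

We proceed in six steps. The last four construct the continuum.

**Step 1 (existence).** By Lemma 3.2, the set of $\theta>0$ for which $\Psi(\theta,P_0)$ is defined is an interval $(\theta_*,\infty)$, and $\Psi>0$ for large $\theta$. We claim that $q(T)\to0$ as $\theta\downarrow\theta_*$. Then (3.2) gives $\Psi<0$ near $\theta_*$, and the intermediate value theorem proves (1).

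The claim is clear if $\theta_*=0$. Otherwise, the solution with $\theta=\theta_*$ has $S(t)\to0$ as $t\uparrow t_0$, for some $t_0\le T$. Since $|S'|\le CN'$, we have $0<S(t)\le C(N(t_0)-N(t))$ for $t<t_0$. Thus $\int_0^{t_0}a=\infty$. By continuous dependence on compact subintervals of $[0,t_0)$, we get $\int_0^Ta\to\infty$ as $\theta\downarrow\theta_*$. Hence $q(T)=\theta e^{\beta T-\int_0^Ta}\to0$.

**Step 2 (uniqueness).** Let $T\le T_*$. Then $w_\ell\le1$ on $[0,T]$, so the choice $\bar a=a_0$ in Proposition 3.4 gives $\bar w=w_\ell$. If $a_0\ge\beta$, then every equilibrium has $y\ge0$ by Lemma 3.3, and hence $a\le a_0$. This proves the first assertion of (2).

For general $a_0$ and $P_0<\eta\delta_0$, every equilibrium satisfies
$$a\le\bar a:=\frac{N'}{S_0-P_0/\eta}.\tag{3.5}$$
If $T<T_*$, then $\bar w(T)\to w_\ell(T)<1$ as $P_0\to0$. This proves the second assertion.

**Step 3 (rescaling).** Assume the hypotheses of (3). Then $N'>0$ on $[0,T]$, and $I_0(T)<1<I_\ell(T)$. Choose $\lambda\in(0,\ell)$ with $I_\lambda(T)=1$, and write $U:=U_\lambda$. Since $I_\lambda$ is strictly increasing on $[0,T]$, we have $U>0$ on $[0,T)$ and $U(T)=0$. By (2.4), $U'<0$ on $[0,T]$. Extend $N$ smoothly to slightly negative times.

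Let $b:=4n$, and let $\mathbb B^j$ be the Banach space of functions in $\mathcal C^j([\frac12,b])$ that vanish on $[\frac12,1]$. We extend these functions by zero to the left. For $h\in\mathbb B^1$ and $\varepsilon>0$, take
$$P_0=\varepsilon^2,\qquad \phi(u)=\lambda u+\varepsilon h(u/\varepsilon)\quad\text{for }0\le u\le b\varepsilon.\tag{3.6}$$
With $q=\varepsilon z$, $u=\varepsilon v$ and $\theta=\varepsilon(\sigma+\varepsilon)$, problem (3.1) becomes
$$z'=-gz,\qquad v'=-\Gamma,\qquad z(0)=\sigma+\varepsilon,\quad v(0)=\sigma,$$
where
$$g:=\frac{N'}{S_0+\varepsilon(z-v-\varepsilon)/\eta}-\beta,\qquad \Gamma:=gz+\eta KN'\big(\lambda v+h(v)\big).$$
This system also makes sense for small $\varepsilon\le0$.

At $(h,\varepsilon)=(0,0)$, the solution is $z=\sigma Q$, $v=\sigma U$. So $\Gamma$ is bounded below by a positive constant, uniformly in $\sigma\in[\frac12,b]$. For small $(h,\varepsilon)$, therefore, $v$ decreases strictly and reaches zero at a time $\tau_{h,\varepsilon}(\sigma)$, with $\tau_{0,0}\equiv T$. Each $\sigma$ with $\tau_{h,\varepsilon}(\sigma)=T$ gives an equilibrium. We will choose $h$ so that this holds on an interval.

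**Step 4 (regularity of the hitting time).** We show that $(h,\varepsilon)\mapsto\tau_{h,\varepsilon}$ is $\mathcal C^1$ from a neighborhood of zero in $\mathbb B^1\times\mathbb R$ into $\mathcal C^2([\frac12,b])$. Take $v$ as the independent variable. Then $Y:=(t,z)$ solves
$$\frac{dY}{dv}=F(v,Y,h(v),\varepsilon),\qquad F:=\frac{(-1,\ gz)}{\Gamma},$$
and $F$ is smooth near the unperturbed trajectories. The function $h$ is now evaluated only at the independent variable. So it enters through bounded linear functionals, and no derivative is lost.

Let $\Theta(\sigma,Y;h,\varepsilon)$ be the $t$-coordinate at $v=0$ of the solution that equals $Y$ at $v=\sigma$. We use differentiable dependence of ODEs on initial data and Banach space parameters [7, Chapter X]. It shows that $\Theta$ is $\mathcal C^1$, and that its derivatives of each order in $(Y,h,\varepsilon)$ are jointly continuous and bounded, uniformly in $\sigma$. Since $\Theta$ is constant along solutions, $\partial_\sigma\Theta=-\partial_Y\Theta\cdot F$.

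Now $\tau_{h,\varepsilon}(\sigma)=\Theta(\sigma,(0,\sigma+\varepsilon);h,\varepsilon)$, so
$$\tau_{h,\varepsilon}'(\sigma)=\partial_Y\Theta\cdot\big((0,1)-F\big).$$
Differentiate again, using $\partial_\sigma\partial_Y\Theta=-\partial_Y(\partial_Y\Theta\cdot F)$. This expresses $\tau_{h,\varepsilon}''(\sigma)$ as a polynomial in $\partial_Y\Theta$, $\partial_Y^2\Theta$, $F$, the first derivatives of $F$, and $h'(\sigma)$. Each of these has first and second derivatives in $(h,\varepsilon)$ that are continuous in $\sigma$ and uniformly bounded. The claim follows from Taylor's formula.

**Step 5 (linearization).** Fix a smooth function $\chi$ equal to $1$ on $[\frac12,1]$ and to $0$ on $[2,b]$, and set
$$\mathcal G(h,\varepsilon):=\tau_{h,\varepsilon}-T-\chi\,(\tau_{0,\varepsilon}-T).$$
A trajectory with $\sigma\le1$ does not depend on $h$. So $\mathcal G$ is a $\mathcal C^1$ map into $\mathbb B^2$, and $\mathcal G(0,0)=0$.

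At $\varepsilon=0$ we have $z=\sigma Q$ for every $h$. The variation $\dot v$ of $v$ in the direction $h$ therefore solves
$$\dot v'=-\eta K\lambda N'\dot v-\eta KN'h(\sigma U),\qquad \dot v(0)=0.$$
The variation of the hitting time is $\dot v(T)/(\sigma|U'(T)|)$. Solving for $\dot v(T)$ and substituting $s=\sigma U(t)$ gives
$$\big(\partial_h\mathcal G(0,0)h\big)(\sigma)=-\frac1{\sigma^2}\int_0^\sigma k(s/\sigma)h(s)\,ds,\qquad k(U(t)):=\frac{\eta KN'(t)\,e^{-\eta K\lambda(N(T)-N(t))}}{|U'(t)|\,|U'(T)|}.$$
The kernel $k$ is smooth and positive on $[0,1]$. For $f\in\mathbb B^2$, the equation $\partial_h\mathcal G(0,0)h=f$ is equivalent to
$$k(1)h(\sigma)-\frac1{\sigma^2}\int_{1/2}^\sigma s\,k'(s/\sigma)h(s)\,ds=-(\sigma^2f)'(\sigma).$$
This Volterra equation of the second kind has a unique continuous solution. The solution vanishes on $[\frac12,1]$, and the equation shows that it is $\mathcal C^1$. Thus $\partial_h\mathcal G(0,0):\mathbb B^1\to\mathbb B^2$ is an isomorphism.

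**Step 6 (conclusion).** By the implicit function theorem, for small $\varepsilon>0$ there is $h_\varepsilon\in\mathbb B^1$ with $\mathcal G(h_\varepsilon,\varepsilon)=0$, and $h_\varepsilon\to0$ as $\varepsilon\to0$. In particular, $\tau_{h_\varepsilon,\varepsilon}=T$ on $[2,b]$.

Extend $\phi$ in (3.6) to an odd $\mathcal C^1$ function that is affine on $[b\varepsilon,\infty)$. Then $\|\phi'-\lambda\|_\infty\to0$. So $L(x):=\int_0^x\phi^{-1}$ belongs to $\mathcal L_\ell$ for small $\varepsilon$, and $\|L''-1/\lambda\|_\infty\to0$.

Each $\sigma\in[2,b]$ gives an equilibrium with $0\le\nu\le C\varepsilon$, which is interior by Lemma 3.5. Its terminal price is continuous in $\sigma$, and equals $\varepsilon(\sigma Q(T)+o(1))$ uniformly in $\sigma$. These prices cover $[\pi,n\pi]$ with $\pi:=3\varepsilon Q(T)$. ∎

## 4. Examples

The cost in Theorem 3.1(3) is built for the purpose, and the equilibria it produces are small. We now turn to costs in common use.

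**Bid–ask spread**: The Almgren–Chriss cost [1] is a quadratic term plus a spread $\zeta|x|$. We smooth the latter and consider
$$L(x)=\frac{x^2}{2\lambda}+\zeta\Big(\sqrt{x^2+\zeta^4}-\zeta^2\Big),\tag{4.1}$$
which belongs to $\mathcal L_\ell$ for $\lambda\le\ell$. The next result needs no sign condition on $a_0-\beta$.

**Theorem 4.1.** *Assume that $I_\ell(T)>1$. There is $\lambda\in(0,\ell)$ such that, for each sufficiently small $\zeta>0$, the cost (4.1) has at least three interior equilibria for all sufficiently small $P_0$. As $P_0\to0$, one of them, $\nu^-$, tends to zero uniformly. For another, $\nu^+$, both $p(T)$ and $D$ stay above a positive constant. If in addition*
$$\int_0^Ta_0(t)\Big(\frac{Q(t)}{Q(T)}-1\Big)dt<0,\tag{4.2}$$
*then $D<0$ for $\nu^-$ when $\zeta$, and then $P_0$, are small enough.*

*Proof.* Linearizing (3.1) at $p=q=0$ shows that, for any cost in $\mathcal L_\ell$,
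$$\lim_{\theta\downarrow0}\Psi(\theta,0)/\theta=U_{\phi'(0)}(T).\tag{4.3}$$
Let $\lambda_0$ be the largest root of $I_\lambda(T)=1$ in $(0,\ell)$. Let $\theta_3:=\theta_\circ$ be given by Lemma 3.5 with $\bar\phi(u)=\ell u$.

First take $\phi(u)=\lambda_0u$, $P_0=0$ and $\theta=\theta_3$. The ratio $R:=p/q$ solves
$$R'=\eta K\lambda_0N'(1-R)+(a-\beta)R,\qquad R(0)=0.$$
Here $a\le a_0$, with strict inequality on an interval where $p$ is positive and strictly increasing. Comparing with (2.4) gives $R(T)<w_{\lambda_0}(T)=1$, that is, $\Psi(\theta_3,0)>0$.

Fix $\lambda\in(\lambda_0,\ell)$ so close to $\lambda_0$ that this inequality still holds for $\phi(u)=\lambda u$. Since $I_\lambda(T)>1$, (4.3) gives $\theta_2\in(0,\theta_3)$ with $\Psi(\theta_2,0)<0$.

For the cost (4.1), we have $|\phi(u)-\lambda u|\le\lambda\zeta$, so both signs persist for small $\zeta$. Moreover, $\lambda_1:=\phi'(0)\le\zeta$ and $U_0(T)>0$. By (4.3), for small $\zeta$ there is $\theta_1\in(0,\theta_2)$ such that $\Psi(\cdot,0)>0$ on $(0,\theta_1]$.

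For small $P_0>0$, the signs of $\Psi(\cdot,P_0)$ at $0,\theta_1,\theta_2,\theta_3$ are thus $-,+,-,+$, where the first sign comes from (3.2). This gives three interior equilibria.

Let $\nu^+$ come from a zero in $(\theta_2,\theta_3)$. By (3.5), $\liminf_{P_0\to0}p(T)\ge\theta_2Q(T)$. Then (2.2) gives
$$\liminf_{P_0\to0}D\ge\log\Big(1+\frac{\theta_2Q(T)}{\eta S_0(T)}\Big)>0.$$

Let $\nu^-$ come from a zero in $(0,\theta_1)$. This zero tends to $0$ with $P_0$, because $\Psi(\cdot,0)$ does not vanish on $(0,\theta_1]$. Hence $\nu^-\to0$. Along this solution, $q/p(T)\to Q/Q(T)$ and $\phi(u)=(1+o(1))\lambda_1u$ uniformly. Grönwall's inequality, applied backward from $T$, gives $p/p(T)=1+O(\zeta)$. Therefore
$$D=K\int_0^Ta\,\phi(u)\,dt=K\lambda_1p(T)\left(\int_0^Ta_0\Big(\frac{Q}{Q(T)}-1\Big)dt+O(\zeta)+o(1)\right),$$
which proves the last assertion. ∎

The two hypotheses are compatible. Take $N(t)=Z(0)+\delta_0e^{t^2/2}$, so that $a_0(t)=t$. Then (4.2) holds for $T$ slightly larger than $\beta$, and for such $T$ we have $I_\ell(T)\to\infty$ as $\eta\to\infty$. With these data, trading decentralizes the stake in one equilibrium and concentrates it in another. Both have strictly positive expected prices.

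**Power costs**: For $L(x)=\rho|x|^\gamma$ with $\rho>0$ and $\gamma>1$, we have $\phi(u)=c_0\operatorname{sgn}(u)|u|^\omega$, where $\omega:=1/(\gamma-1)$ and $c_0:=(\rho\gamma)^{-\omega}$. If $\gamma>2$ and $P_0<\eta\delta_0$, the solution of (3.1) with $\theta=0$ is explicit:
$$q\equiv0,\qquad p(t)^{1-\omega}=\Big(P_0^{1-\omega}-(1-\omega)\eta Kc_0\big(N(t)-N(0)\big)\Big)^+.\tag{4.4}$$
It is an equilibrium whenever the right side vanishes at $T$. The miners expect the token to be worthless, and they sell until it is. Worthless-token equilibria are familiar in token economics (see e.g. [10]). Here one is reached in finite time from a positive price.

**Theorem 4.2.** *Let $L(x)=\rho|x|^\gamma$.*

1. *If $\gamma=2$, there is exactly one equilibrium for all $T$, $\eta$ and $P_0$.*
2. *If $\gamma\ne2$ and $a_0>\beta$ on $[0,T]$, there are $\eta,P_0>0$ for which there are at least two interior equilibria.*

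*Proof.* (1) Existence follows from Theorem 3.1 with $\ell=1/(2\rho)$. Suppose that $0<\theta_1<\theta_2$ give two equilibria. The ratios $R_i:=p_i/q_i>0$ solve
$$R_i'=\kappa N'(1-R_i)+(a_i-\beta)R_i.$$
Since $R_1(0)>R_2(0)$ and $a_1\ge a_2$, we get $R_1(T)>R_2(T)$. But both are equal to $1$.

(2) For $\varepsilon>0$, choose $\eta$ so that $\eta Kc_0\varepsilon^{\omega-1}=1$. Put $(p,q,P_0,\theta)=\varepsilon(\hat p,\hat q,\hat P,\hat\theta)$. Then
$$\hat p'=N'\operatorname{sgn}(\hat q-\hat p)|\hat q-\hat p|^\omega,\qquad \hat q'=\Big(\beta-\frac{N'}{S_0+Kc_0\varepsilon^\omega(\hat p-\hat P)}\Big)\hat q.$$
As in Lemma 3.2, the solution is continuous in the parameters, up to $\varepsilon=\hat P=0$. At that point, $v:=(\hat q-\hat p)/\hat\theta$ solves
$$v'=-(a_0-\beta)Q-\Lambda N'\operatorname{sgn}(v)|v|^\omega,\qquad v(0)=1,\qquad \Lambda:=\hat\theta^{\,\omega-1}.$$
Because $\omega\ne1$, the parameter $\Lambda$ ranges over $(0,\infty)$.

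For small $\Lambda$, $v(T)$ is close to $Q(T)>0$. For large $\Lambda$, note that $v'\le-c(1+\Lambda v^\omega)$ while $v\ge0$, with $c>0$ independent of $\Lambda$. So $v$ vanishes by time $c^{-1}\int_0^1(1+\Lambda s^\omega)^{-1}ds<T$. It then stays negative, since $v'<0$ at every zero.

Hence there are $\hat\theta_\pm>0$ with $\pm\Psi(\varepsilon\hat\theta_\pm,\varepsilon\hat P)>0$ for all small $\varepsilon,\hat P>0$. This gives an equilibrium with $\hat\theta$ between $\hat\theta_-$ and $\hat\theta_+$.

If $\omega>1$, then $\hat\theta_+<\hat\theta_-$. Also $\Psi(0,P_0)<0$, because $\phi$ is locally Lipschitz and so $p$ cannot reach zero. Thus there is a second zero, with $\hat\theta\in(0,\hat\theta_+)$. If $\omega<1$, then (4.4) is a second equilibrium once $\hat P^{1-\omega}\le(1-\omega)\Delta N$. In both cases $\theta$ and $P_0$ are $O(\varepsilon)$, so Lemma 3.5 applies. ∎

**Initial price**: Our examples use a price that is low relative to the impact of the token supply. Some condition of this kind is necessary.

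**Proposition 4.3.** *Let $L$ be any cost. If $P_0\ge\eta(2N(T)-Z(0))$, then at most one equilibrium has $p(T)>0$ and $Z\ge0$ on $[0,T]$.*

*Proof.* Suppose that there are two, and define $W$ as in Proposition 3.4. Let $t_1>0$ be the smallest time such that $W\ge1$ on $[t_1,T]$. Then $W(t_1)=1$ and $W'(t_1)\ge0$. Since $a_1-a_2=a_2(p_2-p_1)/(\eta S_1)$, equation (3.3) at $t_1$ reads
$$W'=a_2\Big(1-\frac{q_1}{\eta S_1}\Big)-\beta.$$
Therefore $q_1(t_1)<\eta S_1(t_1)\le\eta N(T)$.

On $[t_1,T]$ we have $u_2\le u_1$, so $p_2-p_1$ is nonincreasing. By Lemma 3.2(2), $q_1W=(p_2-p_1)/(q_2/q_1-1)$ is nonincreasing as well. Thus $p_1(T)=q_1(T)\le q_1(t_1)<\eta N(T)$. On the other hand, $S_1(T)>0$ gives $p_1(T)>P_0-\eta S_0(T)\ge\eta N(T)$, a contradiction. ∎

**Token supply**: The horizons of uniqueness need not form an interval.

**Corollary 4.4.** *Assume that $N'(t)/N(t)\to0$ as $t\to\infty$, and that $P_0<\eta\delta_0$. For all sufficiently large $T$, the equilibrium is unique for every $\ell$ and every $L\in\mathcal L_\ell$.*

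*Proof.* The function $\bar a$ in (3.5) tends to zero. So for large $T$, we have $\int_t^T(\bar a-\beta)\le0$ for all $t\le T$. If $\bar w(T)>1$, let $t$ be the last time at which $\bar w=1$. Then $\bar w(T)=e^{\int_t^T(\bar a-\beta)}\le1$, a contradiction. Now apply Proposition 3.4. ∎

**The experiments of [14]**: The baseline parameters are
$$N(t)=100+5t,\quad Z(0)=50,\quad\beta=0.05,\quad\eta=0.15,\quad K=10,\quad P_0=1.$$
We truncate the Gaussian profile $\mathcal N(5,1)$ to $[1,9]$. The cost $L(x)=x^2$ has $\ell=\frac12$, which gives
$$I_\ell(T)=\int_0^Tf(t)e^{3.8t}dt,\qquad f(t):=\frac{10-t}{2(10+t)^2}.$$
On $[0,2]$ we have $-0.015\le f'<0$, so
$$I_\ell(1.2)\le e^{4.56}\Big(\frac{f(1.2)}{3.8}+\frac{0.015}{3.8^2}\Big)<0.99,\qquad I_\ell(1.25)\ge f(1.25)\,\frac{e^{4.75}-1}{3.8}>1.04.$$
Hence $1.2<T_*<1.25$. Since $a_0>\beta$ for $t<10$, uniqueness over all $L\in\mathcal L_{1/2}$ and $P_0\le1$ holds for $T\le T_*$ and fails for $T_*<T<10$. By Corollary 4.4, with (3.5) taken at $P_0=1$, it holds again for large $T$.

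The experiments in [14] use $T=2$ and the ball $\|\nu\|_\infty\le500$.

**Proposition 4.5.** *Take the baseline parameters, $T=2$, and $L\in\{x^2,x^4,x^8\}$. Then $(\star)$ has an equilibrium with $D>0$. It also has an interior solution with $-5\le\nu\le0$ and $D<0$. For $x^4$ and $x^8$, the latter is an equilibrium with $p(2)=0$. For $x^2$, it has $p(2)\in(-0.1,0)$.*

*Proof.* For $\theta=1$, we have $u(0)=0$ and $u'(0)<0$, so $\Psi(1,1)<0$ by Lemma 3.3. Lemma 3.2(3) then gives a zero with $\theta>1$. For this equilibrium, $y\ge0$ by Lemma 3.3, and $y\not\equiv0$. So $D>0$ by (2.2).

For $x^4$ and $x^8$, the price in (4.4) reaches zero at $t=4^{1/3}/5<0.32$ and $t=7\cdot8^{1/7}/45<0.21$, respectively. This gives the second solution.

For $x^2$, take $\theta\in[-0.1,0]$. Then $q\le0$ and $p\le1$, so $y\le0$ and $a\ge a_0\ge\frac1{12}>\beta$. Hence $q\in[-0.1,0]$, $p\in[-0.1,1]$ and $S\ge42$. Moreover,
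$$e^{7.5}\,\Psi(\theta,1)=\theta-1+\int_0^2e^{3.75t}(a-\beta)|q|\,dt.$$
This is negative at $\theta=0$. At $\theta=-0.1$, we have $a-\beta\ge\frac1{30}$ and $|q|\ge0.1e^{-2(5/42-1/20)}>0.087$. The integral then exceeds $1.39$, so $\Psi(-0.1,1)>0$. At a zero in between, $e^{3.75t}u(t)$ increases strictly to $0$. Thus $\nu<0$ on $[0,2)$.

In all three cases, $-5\le\nu\le0$ and $\nu\not\equiv0$, so $D<0$. Also $\bar u\le1.1$, $\int|\nu|<0.74$ and $d\ge100e^{-10/42}-9>69$. Since $L(x)\ge x^2-1$, we have $L^*(s)\le s^2/4+1$. With $r=9$, the second inequality in (3.4) has left side below $387$ and right side above $558$. So these solutions are interior. ∎

The selling solution for $x^2$ has a negative terminal price, so it does not conflict with Theorem 4.2(1). It is admissible in [14], where prices carry no sign constraint.

## 5. Conclusion and discussions

We computed the exact horizon up to which the PoS fixed-point equation has a unique equilibrium, uniformly over initial prices and Lipschitz costs, when the supply is smooth and the no-trade yield exceeds the discount rate. Existence holds at every horizon for these costs, and it is uniqueness that fails at $T_*$. The quadratic cost is unique among power costs in avoiding this failure for all data, and arbitrarily small perturbations of it can destroy uniqueness. In the baseline experiments of [14], whether trading decentralizes the stake depends on which solution is selected.

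Like [14, Theorem 3.1], our existence and uniqueness statements concern the equation $(\star)$. They do not cover strategy profiles in which some miners reach the boundary, or strategies that react to the price noise. The counterexamples in Theorems 3.1, 4.1 and 4.2 are interior, so they also apply to the problem with boundary conditions.

The horizon $T_*$ is a worst case over prices and costs. For a fixed initial price the maximal horizon can be larger, as Proposition 4.3 suggests, and we have not determined it. It would also be interesting to know which equilibrium is selected by a game with finitely many miners.
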